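# Crystallographic Rigidity: Integer Weights for Periodic Cluster Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combinatorics of finite-type cluster algebras exists for every finite Coxeter group, and it has been asked since at least 2005 whether the exchange relations do too. With real exponents, the usual relations appear to be almost periodic in the noncrystallographic types. We show that (i) Zamolodchikov's Y-system with nonnegative real exponents, in any rank, is exactly periodic only when the exponents are integers, and (ii) no exchange relations built from sums, products and real powers realize the cluster complexes of types $H_3$, $H_4$ or noncrystallographic $I_2(m)$. The proofs treat a mutation sequence as a deep softplus network and adapt the monodromy signatures that Yamins and Nayebi (2026) use to identify hidden units.

## 1 Introduction

The theory of cluster algebras grew in part out of recurrences that unexpectedly return to their starting point. The central example is the Y-system of Zamolodchikov (1991),

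$$Y_i(t+1)\,Y_i(t-1)=\prod_{j=1}^n\bigl(1+Y_j(t)\bigr)^{G_{ij}}. \tag{1}$$

Fomin and Zelevinsky (2003a) proved that every solution is periodic when $2I-G$ is a Cartan matrix of finite type. The same matrices classify the cluster algebras with finitely many cluster variables (Fomin and Zelevinsky, 2003b).

Much of this picture does not need integers. Cluster complexes exist for all finite Coxeter groups (Fomin and Reading, 2007), and (1) makes sense on positive numbers for real $G$. Whether noncrystallographic types carry a cluster structure was raised at a 2005 AIM workshop (Armstrong, 2005). With the natural exponents $2\cos(\pi/m)$, the rank-two sequences come close to repeating (Lampe, 2018).

This leaves two questions. Can any non-integer exponents make (1) exactly periodic? If not, can the binomial be replaced by a function for which the noncrystallographic patterns do close up? We answer both negatively.

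1. **The periodicity theorems.** Among real weight matrices of every size, (1) is periodic exactly for the Dynkin and tadpole diagrams. The same restriction holds for Y-systems of pairs when one factor is of Coxeter type.
2. **The rigidity theorem.** A cycle of exchange relations with non-flat power expansions and cluster-like denominators is polynomial after a change of variables. If its length is at least 5, that length is 5, 6 or 8.

The starting point is that (1) is a neural network. With $z=\log Y$ and the softplus function $\sigma(z)=\log(1+e^z)$, it reads

$$z(t+1)+z(t-1)=G\,\sigma(z(t)). \tag{2}$$

A period is then a *null network*: a stack of nonlinear layers that computes the identity. Yamins and Nayebi (2026) study such networks by continuing around the complex zeros of $1+e^z$. Each weight becomes the exponent of a monodromy character, and terms with different characters cannot cancel. We use this idea to show that a non-integer weight leaves a signature which no later layer removes.

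Their conclusions hold outside an exceptional set of parameters, which is exactly where a periodic system would lie. We therefore need an argument valid for every $G$. It comes from a limit in which all the leading signatures have the same sign.

## 2 Exact Periodicity

> **Intuition.** A factor $(1+Y)^{g}$ is single-valued around $Y=-1$ only when $g$ is an integer. The identity map has no branching, so in a period every branched term must cancel. In a suitable limit, the first branched terms are all of one sign.

**Definition 1 (Weight matrices).** A *weight matrix* is a real square matrix $G\ge0$ such that $G_{ij}>0$ exactly when $G_{ji}>0$, and whose graph is connected. It is

- *Dynkin* if $2I-G$ is a Cartan matrix of finite type;
- a *tadpole* if it is the adjacency matrix of a path, with a diagonal entry $1$ at one end;
- *of Coxeter type* if it is Dynkin, or has zero diagonal and entries $2\cos(\pi/m_{ij})$ for an irreducible finite Coxeter group.

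A recurrence is *periodic* if some $N\ge1$ is a period of all its solutions. For (1), we consider positive solutions.

**Theorem 1 (Exact periodicity).** *Let $G$ be a weight matrix. The system (1) is periodic if and only if $G$ is Dynkin or a tadpole. For every other $G$, the initial data with a periodic orbit have measure zero.*

The proof is in §§A.1–A.4. The new part is that periodicity forces integer entries.

The theorem extends the finite-type classification to real exchange matrices. Let $B$ be real and skew-symmetrizable. Mutate $B$ by the usual rule, and mutate positive variables by

$$x_kx_k'=\prod_i x_i^{\max(b_{ik},0)}+\prod_i x_i^{\max(-b_{ik},0)}.$$

**Corollary 1 (Finite type over the reals).** *Only finitely many functions of the initial variables arise if and only if $B$ is an integer matrix of finite type.*

**Key implication:** ***Integrality is a consequence of periodicity and need not be assumed.***

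## 3 Soft Periodicity

> **Intuition.** Softplus stays within $\log2$ of the ReLU function $\rho(z)=\max(z,0)$. ReLU commutes with positive rescaling, which lets it inherit periodicity in noncrystallographic types. Softplus inherits it only approximately.

The *ReLU system* of $G$ is (2) with $\rho$ in place of $\sigma$. It is the limit of (2) under rescaling, so it is periodic whenever (2) is.

It is also periodic for every $G$ of Coxeter type, by the standard unfoldings (see Moody and Patera, 1993; Duffield and Tumarkin, 2024). Suppose $AW=WG$, where $A$ is Dynkin and $W\ge0$ is injective with one nonzero entry in each row. Then $z\mapsto Wz$ embeds the ReLU system of $G$ in that of $A$. The required choices are as follows.

- For a Weyl group, $W$ is diagonal.
- For $I_2(m)$, split the positive eigenvector of $A_{m-1}$ into its even and odd parts.
- For $H_3$ and $H_4$, with $\phi=2\cos(\pi/5)$, double each vertex with weights $(1,\phi)$. Replacing the entries $1$ and $\phi$ by the blocks $I$ and $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ gives $D_6$ and $E_8$.

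**Theorem 2 (Soft periodicity).** *Let $G$ be a weight matrix with positive eigenvector $v$, and suppose its ReLU system has period $N$.*

*(a) There is a constant $C$ such that $\|z(t+N)-z(t)\|\le C$ for all solutions of (2) and all $t$.*

*(b) If $G$ has a non-integer entry, there is $\kappa>0$ with the following property. For almost every $(\xi,\eta)\in\mathbb R^{2n}$, the solution with $z(0)=Rv+\xi$ and $z(1)=\eta$ satisfies*

$$\liminf_{R\to\infty}e^{\kappa R}\,\|z(N+1)-z(1)\|>0 .$$

For example, the $I_2(5)$ recurrence $Y_{t+1}Y_{t-1}=(1+Y_t)^\phi$ has ReLU period $7$. As $Y_0\to\infty$ with $Y_1$ fixed, identity (9) below gives

$$\log\frac{Y_8}{Y_1}=\frac{\phi}{Y_0}\Bigl(1+Y_1^{\phi}-(1+Y_1)^{\phi}\Bigr)+o(1/Y_0).$$

The last term in the bracket is the signature. It branches at $Y_1=-1$, and the other two do not.

**Key implication:** ***The observed near-periodicity is the exact periodicity of the ReLU system, seen through a bounded error.***

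## 4 Rigidity for General Exchange Relations

> **Intuition.** Send one variable of a cycle to zero, and compute its neighbor in both directions around the cycle. The long way produces only finite sums of monomials at each order. The short way displays one exchange function in full. Comparing the two determines the form of that function.

Theorem 1 leaves open the possibility that the binomial is simply the wrong exchange function. We now allow a much larger class, with a different function at every step.

**Definition 2 (Power expansions).** A continuous $F:(0,\infty)\to(0,\infty)$ *has power expansions* if it has asymptotic expansions

$$F(x)\sim a\,x^{r}\Bigl(1+\sum_{\mu>0} a_\mu x^{\mu}\Bigr)\quad(x\to0),\qquad F(x)\sim b\,x^{p}\Bigl(1+\sum_{\mu>0} b_\mu x^{-\mu}\Bigr)\quad(x\to\infty).$$

Here $a,b>0$, the exponents are real, and each sum has finitely many terms with $\mu$ below any bound. Convergence is not required. We call $F$ *flat* if all $a_\mu$ vanish.

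A *real-power expression* is a function built from variables and positive constants by sums, products and real powers. In logarithmic coordinates, it is a softplus network of arbitrary depth.

**Definition 3 (Exchange polygon).** Let $N\ge5$. An *exchange $N$-gon* is a family $(F_k)_{k\in\mathbb Z/N}$ of functions with power expansions such that:

1. every positive solution of $x_{k-1}x_{k+1}=F_k(x_k)$ has period $N$;
2. for each $k$, as $x_k\to0$ with $x_{k+1}$ fixed, $x_{k-1}$ has a finite positive limit and $x_j\to\infty$ for all $j\not\equiv k,k\pm1$.

Condition 2 is the denominator property of finite-type cluster algebras: $x_k$ occurs in the denominators of exactly those variables that share no cluster with it.

**Theorem 3 (Rigidity).** *Suppose some function in an exchange $N$-gon is not flat. Then $N\in\{5,6,8\}$. Moreover, there are $g_k>0$ with $g_{k+2}=g_k$ such that the variables $X_k=x_k^{g_{k+1}}$ satisfy*

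$$X_{k-1}X_{k+1}=Z_k(X_k)$$

*for real polynomials $Z_k$. Their degrees alternate between $1$ and $q$, where $q=1,2,3$ respectively. Up to rescaling the argument and the value, $Z_{k+1}$ is the reversal of $Z_{k-1}$.*

These are exchange relations of the generalized kind introduced by Chekhov and Shapiro (2014), in types $A_2$, $B_2$ and $G_2$. The flatness hypothesis cannot be dropped, since $\max(1,x^{2\cos(\pi/m)})$ gives an exchange $(m+2)$-gon for every $m\ge3$.

**Definition 4 (Cluster realization).** A *realization* of a cluster complex of rank $n$ assigns to each vertex $\alpha$ a positive function $x_\alpha$, all on one set, so that:

1. the variables of each cluster give a bijection onto $\mathbb R_{>0}^n$;
2. for adjacent clusters $C\cup\{\alpha\}$ and $C\cup\{\alpha'\}$, the product $x_\alpha x_{\alpha'}$ is a real-power expression in the variables of $C$;
3. as $x_\alpha\to0$ with the rest of a cluster fixed, each other $x_\beta$ has a finite positive limit if $\beta$ is compatible with $\alpha$, and tends to infinity otherwise.

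**Corollary 2.** *The cluster complexes of types $H_3$, $H_4$ and $I_2(m)$ with $m\notin\{2,3,4,6\}$ have no realization.*

Both statements are proved in §A.5.

**Key implication:** ***Extra terms, coefficients and nested powers cannot repair the noncrystallographic exchange relations.***

## 5 Periodicity for Pairs of Diagrams

The Y-system of a pair $(G,G')$ is

$$Y_{ia}(t+1)\,Y_{ia}(t-1)=\frac{\prod_j(1+Y_{ja}(t))^{G_{ij}}}{\prod_b(1+Y_{ib}(t)^{-1})^{G'_{ab}}}. \tag{3}$$

Keller (2013) proved that it is periodic when both matrices are Dynkin.

**Theorem 4 (Pairs).** *Let $G$ be a weight matrix and let $G'$ be of Coxeter type. If (3) is periodic, then $G$ is Dynkin or a tadpole. In particular, when both matrices are of Coxeter type, (3) is periodic if and only if both are Dynkin.*

The proof, in §A.6, finds (1) inside a limit of (3).

## 6 Results from the Literature

**Integer exponents.** The periodic systems in Theorem 1 are those of Zamolodchikov (1991), Ravanini, Valleriani and Tateo (1993), and Fomin and Zelevinsky (2003a). Galashin and Pylyavskyy (2019) classify the Zamolodchikov periodic quivers, also using positive eigenvectors and tropical limits. These works take integer exponents as given.

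**Real exponents.** The closest work is in rank two. Lampe (2018) constructs the approximately periodic sequences. Machacek and Ovenhouse (2024) prove unboundedness for large exponents and periodicity of the tropical map at the dihedral values. In higher rank, Felikson and Tumarkin (2023) classify mutation-finite real quivers, and Duffield and Tumarkin (2024) develop their tropical and categorical structure. We know of no earlier classification of periodicity for (1) with real exponents in arbitrary rank, or for exchange functions as general as Definition 2.

**Methods.** Using branching to rule out special exponents goes back to Kowalevski, and Adler and van Moerbeke (1982) applied it to Toda systems. Its discrete relative is singularity confinement (Grammaticos, Ramani and Papageorgiou, 1991). Expanding a consistency relation order by order is standard for scattering diagrams (Gross, Hacking, Keel and Kontsevich, 2018). From Yamins and Nayebi (2026) we take the treatment of softplus weights as monodromy characters, and the use of their independence to prevent cancellation.

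## 7 Discussion

**Scope.** The question of noncrystallographic cluster algebras is open-ended, and Corollary 2 settles it in the form of Definition 4. It does not exclude tropical or categorical analogues. Theorem 3 also says nothing about smooth exchange functions that are all flat.

**Future work.** Two problems remain unresolved here. The first is to classify the periodic systems (3) when both matrices are arbitrary. The second is to describe all periodic mutation sequences of a real exchange matrix. In both, branched terms may occur with opposite signs, so Lemma 1 below no longer suffices.

## A Appendix

Sections A.1–A.4 prove the exact and soft periodicity theorems. Section A.5 treats general exchange relations, and §A.6 treats pairs.

### A.1 Common setup

An *expansion* of $f(s,w)$ is an asymptotic series $\sum_\alpha a_\alpha(w)s^\alpha$ as $s\downarrow0$, valid for each fixed $w$. The real exponents do not depend on $w$, and finitely many lie below any bound. The coefficients are unique.

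Expansions can be added and multiplied. Those with positive exponents can be substituted into analytic functions, by Taylor's theorem. The resulting coefficient of $s^\alpha$ is a polynomial in the Taylor coefficients and the input coefficients of exponent at most $\alpha$.

Let $U\subset\mathbb C^d$ be a connected open set containing $\mathbb R^d$. A function on $\mathbb R^d$ is *unbranched* if it extends holomorphically to $U$. These functions form an algebra. The next lemma adds positivity to the character argument of Yamins and Nayebi.

**Lemma 1 (Positive signatures cannot cancel).** *Let $m_1,\dots,m_r$, with $r\ge1$, be positive functions on $\mathbb R^d$ that continue analytically along all paths in $U$. Suppose a loop $\gamma$ based at $0$ multiplies $m_k$ by $\chi_k(\gamma)$, where each $\chi_k$ is a nontrivial character of $\pi_1(U,0)$. Then $\sum_k c_km_k$ is not unbranched for any $c_k>0$.*

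*Proof.* Otherwise $\sum_k c_km_k(0)\chi_k(\gamma)$ is independent of $\gamma$, so it is a multiple of the trivial character. Distinct characters are linearly independent (Dedekind–Artin). Hence the total coefficient of $\chi_1$ is zero. But that coefficient is a nonempty sum of positive numbers. ∎

### A.2 The limit along the positive eigenvector

Let $G\ne0$ be a weight matrix. By Perron–Frobenius there are $\lambda>0$ and strictly positive vectors $u,v$ with $Gv=\lambda v$ and $u^\top G=\lambda u^\top$. Define a scalar sequence by

$$\tau(0)=1,\qquad\tau(1)=0,\qquad\tau(t+1)+\tau(t-1)=\lambda\rho(\tau(t)). \tag{4}$$

Then $\tau(t)v$ solves the ReLU system. Call $c$ a *center* if $\tau(c)<0$ and $\tau(c\pm1)=0$. The sequence begins $1,0,-1,0,1$, so $2$ is a center.

**Lemma 2 (Zeros come in pairs).** *Every zero of $\tau$ is adjacent to exactly one center, and $\tau$ is positive at its other neighbor.*

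*Proof.* Two consecutive zeros would force $\tau\equiv0$. So if $\tau(t)=0$, then $\tau(t+1)=-\tau(t-1)\ne0$, and exactly one neighbor $c$ has $\tau(c)<0$. Equation (4) at $c$ gives $\tau(c+1)=-\tau(c-1)$, so both vanish. ∎

Put $w=(\xi,\eta)\in\mathbb R^{2n}$ and $s=e^{-R}$. Solve (2) with $z(0)=Rv+\xi$ and $z(1)=\eta$. Define functions of $w$ by $\Lambda_0=\xi$, $\Lambda_1=\eta$ and

$$\Lambda_{t+1}+\Lambda_{t-1}=\begin{cases}G\Lambda_t,&\tau(t)>0,\\0,&\tau(t)<0,\\G\sigma(\Lambda_t),&\tau(t)=0.\end{cases} \tag{5}$$

Write $z(t)=R\tau(t)v+\Lambda_t+\delta(t)$. When $\tau(t)\ne0$, let $\epsilon_t$ be its sign and set

$$r_i(t)=e^{-\epsilon_tz_i(t)}=s^{|\tau(t)|v_i}\,m_{t,i}\,e^{-\epsilon_t\delta_i(t)},\qquad m_{t,i}=e^{-\epsilon_t\Lambda_{t,i}}. \tag{6}$$

We have $\delta(0)=\delta(1)=0$. Subtracting (4) and (5) from (2), and using $\sigma(z)=z+\sigma(-z)$, gives

$$\delta(t+1)+\delta(t-1)=\begin{cases}G\delta(t)+G\log(1+r(t)),&\tau(t)>0,\\G\log(1+r(t)),&\tau(t)<0,\\G\bigl[\sigma(\Lambda_t+\delta(t))-\sigma(\Lambda_t)\bigr],&\tau(t)=0.\end{cases} \tag{7}$$

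By induction, each $\delta(t)$ with $t\ge0$ has an expansion with positive exponents and coefficients real-analytic in $w$.

**Lemma 3 (The limit is linear away from centers).** *If $t\ge1$ and neither $t-1$ nor $t$ is a center, then $(\Lambda_{t-1},\Lambda_t)$ is an invertible linear function of $w$.*

*Proof.* This holds for $t=1$. Suppose it holds for $t$.

If $\tau(t)\ne0$, then $t+1$ is not a center, and (5) is an invertible linear step to $(\Lambda_t,\Lambda_{t+1})$.

If $\tau(t)=0$, then $t+1$ is a center by Lemma 2, and the next pair without a center is $(t+2,t+3)$. Three applications of (5) give

$$\Lambda_{t+1}=G\sigma(\Lambda_t)-\Lambda_{t-1},\qquad\Lambda_{t+2}=-\Lambda_t,\qquad\Lambda_{t+3}=G\sigma(-\Lambda_t)-\Lambda_{t+1}=\Lambda_{t-1}-G\Lambda_t .$$

The passage from $(\Lambda_{t-1},\Lambda_t)$ to $(\Lambda_{t+2},\Lambda_{t+3})$ is again linear and invertible. ∎

Every non-center $t\ge0$ belongs to such a pair, by Lemma 2. So $m_{t,i}$ is the exponential of a linear form unless $t$ is a center. At a center $c$,

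$$m_{c,i}=e^{-\Lambda_{c-2,i}}\prod_j\bigl(1+e^{\Lambda_{c-1,j}}\bigr)^{G_{ij}}, \tag{8}$$

and the linear forms $\Lambda_{c-1,1},\dots,\Lambda_{c-1,n}$ are independent.

### A.3 The signature of a non-integer weight

In this subsection, assume that $\tau$ has period $N$.

**Lemma 4 (Defect identity).** *We have*

$$u^\top\bigl(z(N+1)-z(1)\bigr)=\lambda\sum_{\substack{1\le t\le N\\ \tau(t)\ne0}}\tau(t)\sum_iu_i\log(1+r_i(t)). \tag{9}$$

*Proof.* Put $\zeta(t)=u^\top z(t)$ and $K(t)=\tau(t)\zeta(t+1)-\tau(t+1)\zeta(t)$. By (2) and (4),

$$K(t)-K(t-1)=\lambda\,u^\top\bigl[\tau(t)\sigma(z(t))-\rho(\tau(t))z(t)\bigr].$$

The bracket is $\tau(t)\log(1+r(t))$ if $\tau(t)\ne0$, and zero otherwise. Sum over $1\le t\le N$, using $K(0)=\zeta(1)$ and $K(N)=\zeta(N+1)$. ∎

Call a row of $G$ *fractional* if it contains a non-integer. If such a row exists, define

$$\kappa=\min\bigl\{|\tau(c)|v_i:\ 1\le c\le N\text{ a center},\ \text{row }i\text{ fractional}\bigr\}>0,$$

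and let $S$ be the set of pairs $(c,i)$ attaining the minimum.

**Proposition 1 (The signature survives).** *If $G$ has a fractional row, the coefficient of $s^\kappa$ in (9) is not identically zero.*

*Proof.* Let $U$ be $\mathbb C^{2n}$ with the zeros of all $1+e^{\Lambda_{t,j}}$ removed, for $1\le t\le N$ with $\tau(t)=0$. By Lemma 3 these zeros form a locally finite union of hyperplanes. So $U$ is open and connected, and it contains $\mathbb R^{2n}$.

*Step 1: the leading coefficients.* If $t$ is not a center, or row $i$ is not fractional, then $m_{t,i}$ is entire.

Now let $c$ be a center and suppose $G_{ij}\notin\mathbb Z$. By (8), loops in $U$ multiply $m_{c,i}$ by a character. Take a small loop around a general point of the hyperplane $\Lambda_{c-1,j}=\pi\sqrt{-1}$. Because the forms in (8) are independent, only the $j$th factor vanishes there. The multiplier is $e^{2\pi\sqrt{-1}\,G_{ij}}\ne1$, so the character is nontrivial.

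*Step 2: nothing branches below order $\kappa$.* We show by induction, for $t\le N+1$, that every coefficient of $\delta(t)$ with exponent less than $\kappa$ is unbranched. This is clear for $t=0,1$. Assume it holds up to some $t\le N$.

Suppose $\tau(t)=0$. The Taylor coefficients $\sigma^{(k)}(\Lambda_{t,j})/k!$ with $k\ge1$ are polynomials in $(1+e^{\Lambda_{t,j}})^{-1}$. They are unbranched, so (7) gives the claim for $t+1$.

Suppose $\tau(t)\ne0$. For each $i$, formula (6) leaves two cases.

- The function $m_{t,i}$ is entire. Since $|\tau(t)|v_i>0$, the coefficients of $\log(1+r_i(t))$ with exponent at most $\kappa$ involve only coefficients of $\delta(t)$ with exponent less than $\kappa$. All of them are unbranched, including the one at $\kappa$.
- The time $t$ is a center and row $i$ is fractional. Then $|\tau(t)|v_i\ge\kappa$. So $\log(1+r_i(t))$ equals $m_{t,i}s^\kappa+o(s^\kappa)$ if $(t,i)\in S$, and is $o(s^\kappa)$ otherwise.

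In both cases the coefficients below $\kappa$ are unbranched, and (7) completes the induction.

*Step 3: order $\kappa$.* The same two cases show that the coefficient of $s^\kappa$ in (9) is an unbranched function minus

$$\lambda\sum_{(c,i)\in S}|\tau(c)|\,u_i\,m_{c,i}.$$

The signs agree because $\tau$ is negative at every center. By Step 1 and Lemma 1, this sum is not unbranched. The coefficient therefore cannot vanish identically. ∎

### A.4 Exact and soft periodicity

*Proof of Theorem 1.* Dynkin systems are periodic by Fomin and Zelevinsky (2003a, Theorem 1.1). The solutions for the tadpole with $n$ vertices are the reflection-symmetric solutions for $A_{2n}$, so they are periodic too.

Conversely, suppose (2) has period $N$. The zero weight matrix is $A_1$, so assume $G\ne0$. Since $z(t)/R\to\tau(t)v$, the sequence $\tau$ has period $N$. The left side of (9) vanishes identically, and Proposition 1 shows that $G$ is an integer matrix.

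If $\lambda\ge2$, then (4), with $\tau(3)=0$ and $\tau(4)=1$, makes $\tau$ strictly increasing from $t=3$ on. Hence $\lambda<2$ and $(2I-G)v>0$. An indecomposable generalized Cartan matrix that sends a positive vector to a positive vector is of finite type (Kac, 1990, Theorem 4.3). If $G$ has zero diagonal, it is therefore Dynkin.

If $G$ has a nonzero diagonal entry, then $\left(\begin{smallmatrix}0&G\\G&0\end{smallmatrix}\right)$ is connected, and the same criterion shows that it is Dynkin. Exchanging its two halves is a symmetry of its Cartan matrix with no fixed vertex. Only $A_{2n}$ has such a symmetry, and the quotient is the tadpole.

Finally, if the system is not periodic, the initial data of period $N$ form a proper real-analytic subset for each $N$. Their union has measure zero. ∎

*Proof of Corollary 1.* Suppose there are finitely many cluster variables and $b_{ij}\ne0$. Mutate alternately at $i$ and $j$, and set all other variables equal to $1$. This gives

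$$x_{k-1}x_{k+1}=1+x_k^{p_k},$$

where $p_k$ alternates between $|b_{ij}|$ and $|b_{ji}|$. Some pair of functions $(x_{2k},x_{2k+1})$ repeats. Since each step is invertible, the recurrence is periodic.

With $Y_k=x_k^{p_k}$ it becomes $Y_{k-1}Y_{k+1}=(1+Y_k)^{p_{k+1}}$. The system (1) for $\left(\begin{smallmatrix}0&p_0\\p_1&0\end{smallmatrix}\right)$ consists of two independent copies of this recurrence. By Theorem 1, $b_{ij}$ and $b_{ji}$ are integers. For integer $B$ the statement is the finite-type classification of Fomin and Zelevinsky (2003b). ∎

*Proof of Theorem 2.* For (a), compare a solution with the ReLU solution that agrees with it at times $t$ and $t+1$. We have $0\le\sigma-\rho\le\log2$, and $\rho$ is 1-Lipschitz. After $N$ steps the difference is therefore bounded in terms of $G$ and $N$ alone.

For (b), the sequence $\tau$ has period $N$. The coefficient in Proposition 1 is real-analytic and not identically zero, so it is nonzero for almost every $w$. For such $w$, the first nonzero term in the expansion of (9) has exponent at most $\kappa$. ∎

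### A.5 Exchange polygons

Let $\mathcal P$ be the algebra of finite real linear combinations of real powers of $y$. On substituting $y=e^z$, its elements become entire functions of $z$.

*Proof of Theorem 3.*

*Step 1: growth orders.* Condition 2 of Definition 3 implies that $a_k=F_k(0+)$ is finite and positive. Let $p_k$ be the leading exponent of $F_k$ at infinity. Let $E_k$ be the set of $\mu$ with nonzero coefficient $a_{k,\mu}$ in its expansion at zero.

Suppose $x_0\to0$ and $x_1$ has a finite positive limit. By induction, $x_j$ is bounded above and below by constant multiples of $x_0^{-e_j}$, where

$$e_0=-1,\qquad e_1=0,\qquad e_{j+1}+e_{j-1}=p_j\rho(e_j). \tag{10}$$

Condition 2 says that $e_j>0$ for $2\le j\le N-2$ and $e_{N-1}=0$. In particular $p_2=e_3>0$, and by shifting indices every $p_k$ is positive.

If $x_{-1}$ is held fixed instead, then $x_1=F_0(x_0)/x_{-1}$ still has a finite positive limit. So condition 2 also holds with the order of the indices reversed.

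*Step 2: the long way around.* Take $x_1=y$ and $x_2=1/s$, so that $x_0=F_1(y)s\to0$. We claim that for $1\le j\le N-1$,

$$x_j=c_j\,y^{\alpha_j}s^{-e_j}(1+\delta_j), \tag{11}$$

where $c_j>0$ and $\delta_j$ has an expansion with positive exponents and coefficients in $\mathcal P$.

This is clear for $j=1,2$. For $2\le j\le N-2$ we have $e_j>0$, so $F_j(x_j)$ is computed from the expansion of $F_j$ at infinity. Each term

$$x_j^{-\mu}=c_j^{-\mu}y^{-\mu\alpha_j}s^{\mu e_j}(1+\delta_j)^{-\mu}$$

has coefficients in $\mathcal P$, and finitely many $\mu$ contribute below any order. Thus $x_{j+1}=F_j(x_j)/x_{j-1}$ has the form (11).

*Step 3: the short way around.* By periodicity,

$$x_{N-1}=x_{-1}=\frac{F_0(F_1(y)s)}{y}\sim\frac{a_0}{y}\Bigl(1+\sum_{\mu\in E_0}a_{0,\mu}F_1(y)^\mu s^\mu\Bigr).$$

Comparison with (11) gives $F_1^\mu\in\mathcal P$ for all $\mu\in E_0$. Shifting and reversing the indices gives

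$$F_k^{\mu}\in\mathcal P\qquad\text{for all }\mu\in E_{k-1}\cup E_{k+1}. \tag{12}$$

Similarly, the leading term of $x_{N-2}=F_{-1}(x_{-1})/x_0$ is $F_{-1}(a_0/y)/(F_1(y)s)$. By (11), its coefficient is a monomial in $y$. Letting $y$ tend to $\infty$ and to $0$ determines the exponent. After shifting indices,

$$F_{k-1}(a_k/y)=C_k\,y^{-p_{k+1}}F_{k+1}(y),\qquad p_{k-1}=p_{k+1}, \tag{13}$$

with $C_k>0$.

If $E_{k-1}$ is nonempty, (12) puts a positive power of $F_k$ in $\mathcal P$. This power has a positive limit at $0$ and is unbounded, so it has at least two terms. Hence $E_k$ is nonempty. As some function is not flat, none is.

*Step 4: monodromy makes the exponents commensurable.* Let $M_k$ be the additive group of real $\mu$ for which $F_k(e^z)^\mu$ extends meromorphically to $\mathbb C$. Fix $\mu_0\in E_{k+1}$.

The entire function $F_k(e^z)^{\mu_0}$ is an exponential sum with at least two terms. By Hadamard's factorization theorem it has a zero, say of multiplicity $d$. Around this zero, $F_k(e^z)^\mu$ has multiplier $e^{2\pi\sqrt{-1}\,d\mu/\mu_0}$. So $M_k\subset(\mu_0/d)\mathbb Z$, and $M_k=g_k\mathbb Z$ for some $g_k>0$.

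By (12), $E_{k\pm1}\subset g_k\mathbb Z$. By (13), $M_{k-1}=M_{k+1}$, so $g_{k+2}=g_k$.

*Step 5: the exchange functions are polynomials.* Put $X_k=x_k^{g_{k+1}}$. Then $X_{k-1}X_{k+1}=Z_k(X_k)$, where $Z_k(X_k)=F_k(x_k)^{g_k}$. Let $\ell=\mu_0/g_k$, a positive integer.

The function $Z_k^\ell=F_k^{\mu_0}$ is a finite sum of powers of $x_k$, so it equals its expansion at zero. The exponents of that expansion are $0$ and sums of elements of $E_k\subset g_{k+1}\mathbb Z$. Hence $Z_k^\ell$ is a polynomial in $X_k$ with nonzero constant term.

Since $Z_k(e^z)$ is meromorphic, every root of this polynomial has multiplicity divisible by $\ell$. So $Z_k$ is itself a polynomial, and it is real because it is real on the positive axis. Its degree $q_k=p_kg_k/g_{k+1}$ is a positive integer with $q_{k+2}=q_k$. The reversal statement is (13).

*Step 6: the length of the cycle.* In the variables $X_k$, equation (10) holds with $q_j$ in place of $p_j$, and $N-1$ is the first index after $1$ at which $e_j$ vanishes.

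If $q_0q_1\ge4$, rescale the odd terms so that both coefficients become $\sqrt{q_0q_1}\ge2$. The sequence then increases from $j=1$ on and never returns to zero. So $q_0q_1\in\{1,2,3\}$. In these three cases (10) gives $N-1=4,5,7$. ∎

*Proof of Corollary 2.* Near $0$, a real-power expression in one variable is a monomial times a convergent power series in finitely many positive powers of $x$, with positive constant term. Indeed, this form is preserved by sums, products and real powers. The same holds near infinity in the variable $1/x$. So the expression has power expansions. If it is flat, it is a monomial, by analyticity.

Each listed type has two simple reflections whose product has order $m\notin\{2,3,4,6\}$. The negatives of the remaining simple roots form a face of the cluster complex. Its link is a cycle of length $m+2$ in which only neighbors are compatible (Fomin and Reading, 2007).

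Given a realization, set the variables of this face equal to $1$. The variables in the link form an exchange $(m+2)$-gon. By Step 1, its functions have positive limits at zero and are unbounded, so they are not monomials and not flat. Theorem 3 gives $m\in\{3,4,6\}$, a contradiction. ∎

### A.6 Pairs of diagrams

*Proof of Theorem 4.* We may assume $G\ne0$. By Theorem 1, we may also assume that $G'$ has rank at least two. Let $\Gamma$ and $\Delta$ denote the actions of $G$ and $G'$ on the first and second indices of $z_{ia}=\log Y_{ia}$. The system is

$$z(t+1)+z(t-1)=\Gamma\sigma(z(t))-\Delta\sigma(-z(t))=\Delta z(t)+(\Gamma-\Delta)\sigma(z(t)). \tag{14}$$

Let $h$ be the Coxeter number of $G'$. Define $U_{-1}=0$, $U_0=I$ and $U_{j+1}=G'U_j-U_{j-1}$. We use the following standard facts about the bipartite Coxeter element (Steinberg, 1959).

- We have $U_j\ge0$ for $0\le j\le h-2$, the matrix $U_{h-2}=\Pi$ is a permutation matrix, and $U_{h-1}=0$.
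- The rows of $U_{j-1}+U_{j-2}$, for $1\le j\le h$, are the coordinate vectors of positive roots. These roots are simple only for $j=1$ and $j=h$.

Suppose (14) is periodic. Then so is its ReLU limit. If $\lambda\ge2$, that limit has an unbounded positive solution along $v\otimes(1,\dots,1)$. So $\lambda=2\cos\theta$ with $0<\theta<\pi/2$.

*Step 1: a ReLU solution.* Choose $\psi$ so that $\sin(k\theta+\psi)$ never vanishes for $k\in\mathbb Z$. Each run of constant sign has length at least two. Let $f$ be a vector indexed by the vertices of $G'$, with one entry $0$ and all others $1$.

Build a sequence $E(t)$ by listing the vectors $|\sin(k\theta+\psi)|\,f$ in order, with the following change whenever the sine changes sign. If the absolute values before and after the change are $c$ and $d$, insert the $h$ nonpositive vectors

$$-(d\,U_{j-1}+c\,U_{j-2})f,\qquad j=1,\dots,h,$$

and continue with $\Pi f$ in place of $f$. Since $U_h=-\Pi$, substitution shows that $v\otimes E(t)$ solves the ReLU limit of (14).

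The inserted vectors with $2\le j\le h-1$ have no zero entry. Every other $E(t)$ has exactly one, and we call those times *active*.

*Step 2: the limit system.* Label two consecutive uninserted times $0$ and $1$. Take initial data $z(t)=R\,v\otimes E(t)+\Lambda(t)$ for $t=0,1$, with $\Lambda(0),\Lambda(1)$ arbitrary. By induction, $z(t)-R\,v\otimes E(t)$ has a limit $\Lambda(t)$ as $R\to\infty$ for every $t\ge0$.

At an active time, let $y(t)\in\mathbb R^n$ be the column of $\Lambda(t)$ on which $E(t)$ vanishes. We claim that these vectors, listed in order, solve (2).

At an uninserted time, both neighbors are active with the same zero column. The other columns of $z(t)$ tend to $+\infty$, and $G'$ has zero diagonal. So the first form of (14) gives $y(t+1)+y(t-1)=G\sigma(y(t))$.

Across an inserted stretch, number the times $0,1,\dots,h,h+1$, and use the second form of (14). For $1\le j\le h$, let $S_j$ be the limit of $(\Gamma-\Delta)\sigma(z(j))$. It vanishes unless $j=1$ or $j=h$, and in those cases its active column is $G\sigma(y(j))$. Solving the linear recurrence, with $U_{h-1}=0$ and $U_{h-2}=-U_h=\Pi$, gives

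$$\Lambda(h)=\Pi\bigl(S_1-\Lambda(0)\bigr),\qquad\Lambda(h+1)=S_h-\Pi\Lambda(1).$$

On the active column these equations read

$$y(h)+y(0)=G\sigma(y(1)),\qquad y(h+1)+y(1)=G\sigma(y(h)).$$

This proves the claim.

*Step 3: conclusion.* A period of (14) is a period of both $E$ and $\Lambda$. So the list of vectors $y(t)$ is periodic, with a period independent of its arbitrary initial values. By Theorem 1, $G$ is Dynkin or a tadpole.

The substitution $Y\mapsto Y^{-1}$ exchanges $G$ and $G'$. If both are of Coxeter type, both are therefore Dynkin. The converse is the theorem of Keller (2013). ∎
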